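# Safe Multi-Path Cellular Flows under Arbitrary Cell Crashes: Linear-Time Recovery and Its Cost in Throughput

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cellular flow model of Johnson and Mitra, $N$ synchronous cells carry colored entities from sources to targets, and a cell can only move all of its entities together. Their progress theorem assumes that crashes create no deadlock. We remove this assumption. Suppose that the protocol decides when sources load, that a cell may apply any sufficiently short translation, and that a lone entity can cross every common side. We give a safe protocol that, after any crashes, delivers every entity still connected to its target within $O(N)$ crash-free rounds and keeps serving every connected source–target pair.

We then determine what this tolerance costs in throughput when every common side has room for two lanes. Suppose $f$ cells crash, of which $g$ are targets or cut vertices. For every nonincreasing summable sequence $\varphi>0$, a second protocol has the same safety and recovery guarantees and attains an $\Omega(\varphi(g))$ fraction of the optimal multicommodity throughput, provided that $g=0$ or that the surviving component has at least a constant times $f/\varphi(g)^2$ cells. No deterministic protocol achieves this for a non-summable $\varphi$, even with central control and any larger size threshold. Constants depend on $\varphi$ and on the cell diameter relative to entity radius and speed.

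*Keywords:* distributed traffic control, crash failures, deadlock, throughput

## 1. Introduction

Conveyor arrays and dense vehicle formations move objects in groups. Johnson and Mitra [1] model such systems by cutting a planar region into *cells*. A cell talks only to its neighbors and applies one common motion to the *entities* on it. Each entity has a *color*, which names the target cell it must reach. A protocol should keep entities apart (*safety*) and deliver them (*progress*), even though cells may crash.

The protocol of [1] reserves overlapping routes for one color at a time. A crash changes the routes, and entities of two colors may then face each other in a corridor. The progress theorem [1, Theorem 2] excludes this by hypothesis [1, Assumption 5], and relaxing that hypothesis is posed there as an open problem.

There are two obstacles. The first is the deadlock itself. The second is that an entity cut off from its target can never leave the system. Such *stranded* entities stay in everyone's way. A fast protocol has many entities in transit, so each crash can strand many more.

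In this paper, we overcome both obstacles and quantify the second. Our protocols use four mechanisms.

(a) A stranded entity is *parked* on the target of the color being served. A crash that strands the traveling entity then also separates the two.

(b) Where a side has two lanes, neighbors *swap* their entities in a single round, which a crash cannot interrupt.

(c) Periodic swaps along a spanning tree form a *carousel* that takes every entity through every cell.

(d) Long-distance traffic rests only at *stations*, which are made sparser whenever new entities are stranded.

The first mechanism gives a protocol $\mathsf{OneLane}$. The other three give a protocol $\mathsf{TwoLane}$.

**Contributions over Previous Work.** We keep the synchronous rounds, coupled motion, crash model and safety requirement of [1]. Two conventions differ. Loading at sources is left in [1] to an oracle that is assumed fair, whereas our protocols schedule it and we prove a lower bound on the admitted traffic. Also, our cells use arbitrary translations within the speed limit, whereas the protocol of [1] uses one vector per side.

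(A) *Progress under all crashes.* Both protocols are safe and deliver every target-connected entity within $O(N)$ crash-free rounds (Theorems 1 and 2). This order is optimal in the worst case. The theorem in [1] gives no time bound and excludes both deadlocking crashes and target crashes.

(B) *More partitions.* The projection and transfer-feasibility assumptions of [1] are not needed. $\mathsf{OneLane}$ requires that one entity can cross each common side, and $\mathsf{TwoLane}$ that two can cross abreast. Hexagonal and snub square tilings, which are excluded in [1], qualify when their cells are large enough.

(C) *Throughput guarantees.* Throughput is studied in [1] by simulation. We prove that $\mathsf{TwoLane}$ is within a constant factor of every protocol as long as no target or cut vertex crashes. After $g$ such crashes among $f$ in total, it retains an $\Omega(\varphi(g))$ fraction on components with at least a constant times $f/\varphi(g)^2$ cells, for any prescribed nonincreasing summable $\varphi>0$. $\mathsf{OneLane}$ retains an $\Omega(1/n)$ fraction on every component with $n$ cells (Theorem 3).

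(D) *Matching lower bounds.* For deterministic protocols, summability is necessary (Theorem 4). Thus on large components a decay of $1/(g\log^2 g)$ is attainable and $1/(g\log g)$ is not. Moreover, a protocol that never lets colors pass each other, like that of [1], must lose a factor $\Omega(N)$ on a row of cells if it is to keep serving after a single crash (Theorem 5).

**Paper Organization.** Section 2 fixes the model and Section 3 describes the protocols. Section 4 proves safety, progress and the throughput guarantees. Section 5 proves the lower bounds. Sections 6–8 cover related work, limitations and conclusions.

## 2. Physical System Model

**Partitioning.** The environment is divided into $N$ convex polygonal cells of diameter at most $D$, which meet in whole sides or in vertices. Cells with a common side are *neighbors*. The neighbor graph is connected, and distances between cells are graph distances.

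**Communications.** In each synchronous round, a cell exchanges messages with its neighbors and then moves its entities. It knows $N$, the physical constants, the round number, the shapes of itself and its neighbors, and the entities on it. Message size and local computation are unrestricted. Crashes are permanent and occur between rounds. A crashed (*faulty*) cell is silent and motionless. A *component* is a connected component of the graph on the non-faulty cells.

**Entities.** An entity is a disc of radius $l$ contained in one cell. The *core* of a cell is the convex set of possible centers, and we assume that it has nonempty interior. Let $r_s$ be the required gap and $\delta=2l+r_s$. A state is *safe* if any two centers on the same cell are at least $\delta$ apart. Initially there are no entities.

**Entity Colors, Source Cells, and Target Cells.** Color $c$ has a source $\mathit{sid}_c$, a target $\mathit{tid}_c\ne\mathit{sid}_c$, and a rational demand weight $w_c>0$ known to the source. When the protocol asks, the source *loads* an entity of color $c$ at the end of a round.

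An entity in a component $Q$ is *deliverable* if its target is in $Q$, and *stranded* otherwise. A color is *active* in $Q$ if $Q$ contains its source and its target.

**Entity Movement.** In each round a cell translates all of its entities by one vector of length at most $v$, where $0<v<l$. An entity that reaches a side while moving toward it is transferred to the cell beyond and placed tangent to that side. If it arrives perpendicularly, the point of tangency is unchanged. As in [1], an entity transferred to its own target is removed instead of placed, so it needs no room there.

Transfers into faulty cells or out of the environment are forbidden. We add one restriction, which stops discs from jumping through each other: two entities that cross a side in opposite directions in the same round must touch it at points at least $\delta$ apart.

**Geometric Assumptions.** $\mathsf{OneLane}$ uses the first assumption below and $\mathsf{TwoLane}$ uses the second.

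**Assumption 1 (One Lane).** For all neighbors $i,j$, the interior of the core of $i$ contains a *staging point* from which a single move transfers a lone entity to $j$.

**Assumption 2 (Two Lanes).** Each common side contains two points, at least $\delta$ apart, with the following property. At either point, the two discs of radius $l$ tangent to the side lie in the two cells and touch no other side.

Assumption 2 implies Assumption 1, since pulling a tangent disc back slightly gives a staging point. It holds for squares of side greater than $\delta+2l$, and for all partitions into regular polygons of side greater than $\delta+2\sqrt3\,l$.

Hidden constants depend only on $D/l$, $D/v$ and the sequence $\varphi$ fixed in Section 3. Comparing areas shows that a cell safely holds at most $\kappa=D^2/l^2$ entities, and that

$$\text{at most }\kappa(r+1)^2\text{ cells lie within distance }r\text{ of any cell.}\tag{1}$$

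In particular, the neighbor graph has degree $O(1)$.

**Throughput.** A crash is *severing* if the crashed cell is a target or a cut vertex of its component. Simultaneous crashes are ordered arbitrarily. For a given execution, $f$ is the number of crashes and $g\le f$ is the number of severing crashes. The components left after the last crash are *final*.

Let $Q$ be a component with an active color. Assign values $y_P\ge0$ to the simple source–target paths $P$ of the active colors in $Q$, so that the paths through any one cell have total value at most $1$. Let $\theta(Q)$ be the largest $\theta$ for which some assignment gives each active color $c$ total value at least $\theta w_c$.

Let $\lambda_c$ be the lower limit, as $k\to\infty$, of the number of color-$c$ deliveries in the first $k$ rounds divided by $k$. The *efficiency* on a final component is

$$\eta(Q)=\min_{c\text{ active in }Q}\frac{\lambda_c}{\theta(Q)\,w_c}.$$

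Every safe protocol has $\eta(Q)=O(1)$, even a centralized one that packs its cells. Indeed, in $k$ rounds after the last crash, $O(k)$ entities enter or are loaded on any cell. All but $O(N)$ of the entities delivered in these rounds were also loaded in them. Erasing loops from their routes and scaling by $\Theta(1/k)$ gives a feasible $y$. Hence efficiency $\eta$ means an $\Omega(\eta)$ fraction of the best throughput that is physically possible.

## 3. Distributed Traffic Control Algorithms

**Preliminaries.** Motion is organized in *phases* of $\lceil D/v\rceil+1$ rounds.

To *pass* its entity to $j$, cell $i$ moves it in a straight line to the staging point. It makes the transfer in the last round of the phase, provided it hears from $j$ in that round.

To *swap*, two neighbors do this simultaneously, using different lanes. Either cell may be empty. If one of them has crashed by the last round, nothing is transferred.

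***Survey.*** Time is divided into *epochs* of $T=O(N)$ rounds, long enough for each plan below. An epoch begins with a survey. In the first round, each cell finds its non-faulty neighbors and forms a *record*. The record lists those neighbors, the cell's identifier, the color of its entity, and its roles as a source or target, with weights. Records are then flooded for $N$ rounds.

The records held by a cell form its *view*. The view is *complete* if it contains the record of every neighbor listed in it. A cell with an incomplete view idles for the rest of the epoch. Otherwise its view describes a set $Q$ of $n$ cells, and the cell computes a plan for $Q$ and performs its own part. All choices follow fixed deterministic rules.

For a color $c$ active in $Q$, let $d_c$ be the distance in $Q$ from its source to its target. Fix a cyclic list in which each active color has frequency proportional to $w_cd_c$. The epoch number selects the *scheduled color* from this list. Steps that need an active color do nothing if there is none.

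***OneLane.*** The plan is as follows.

1. If $Q$ has a deliverable entity, pass it along a shortest path to its target.
2. Otherwise, let $c$ be the scheduled color. Pass the stranded entity, if there is one, to $\mathit{tid}_c$. Once this is done, $\mathit{tid}_c$ sends an acknowledgment along a shortest path to $\mathit{sid}_c$. On receiving it, the source loads an entity, which is passed along that path. Its delivery triggers the next acknowledgment. Stop after $\lfloor N/d_c\rfloor$ entities.

An entity or acknowledgment that meets a faulty cell goes no further in that epoch.

***Tokens and the carousel.*** For $\mathsf{TwoLane}$, imagine that each cell carries one *token*, which is either empty or holds one entity. A phase either swaps tokens along a matching or loads at some sources. Swaps with faulty cells and loads on occupied cells are omitted. A token is emptied when it enters its entity's target.

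From their first complete view, cells compute and store a proper edge labeling with labels $1,\dots,\chi$, where $\chi=O(1)$. A *turn* on a forest $F$ consists of $\chi$ phases, the $k$th of which swaps along the edges of $F$ labeled $k$. Let $\pi_F(x)$ be the cell to which a turn takes the token on $x$.

Let $F(Q)$ be the minimum spanning tree of $Q$, with edges ordered lexicographically by identifiers. The permutation $\pi_Q=\pi_{F(Q)}$ is a single cycle on $Q$ (Lemma 3).

***Blocks, ledgers and batches.*** Fix a positive nonincreasing summable sequence $\varphi$, scaled so that $\sum_{j\ge0}\varphi(j)\le1$. With $q$ the absolute constant of Lemma 5, put

$$b_j=\lceil 16q/\varphi(j)\rceil .$$

Given $b\le n$, cut the cycle $\pi_Q$ into arcs of at least $b$ and fewer than $2b$ cells, called *blocks*. A block is *crowded* if more than three quarters of its cells are occupied.

A set $Y$ is *$b$-thin* for a permutation $\pi$ if, for every $x$, at most $2q$ of the $b$ terms $x,\pi x,\dots,\pi^{b-1}x$ lie in $Y$. An *$h$-ledger* for $\pi$ declares some entities *wild* and sorts the others into classes $0,\dots,h-1$, so that the cells holding class $j$ form a $b_j$-thin set. Declaring every entity wild always gives a ledger.

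A *batch* is a multiset of simple source–target paths in $Q$, with each cell on at most $C=\lceil N/b\rceil$ of them.

***TwoLane.*** Each cell stores a *level* $h$, initially $0$, and a set $\mathit{lost}$ of colors, initially empty. The plan is as follows.

1. (*Drain*) If $Q$ has a deliverable entity, perform $n$ turns on $F(Q)$ and skip the remaining steps.
2. If some entity in $Q$ has a color outside $\mathit{lost}$, add the colors of all entities in $Q$ to $\mathit{lost}$ and increase $h$ by one. In either case, set $b=b_h$.
3. Perform the first of the following that applies.
   - (*Shuttle*) Suppose $n<b^2$, or more than $n/2$ cells are occupied. If there is an empty token, swap it to the source of the scheduled color $c$. Then, $\lfloor N/d_c\rfloor$ times, load it, swap it along a shortest path to the target, and swap it back.
   - (*Spread*) Suppose some block is crowded. Take an $h$-ledger for $\pi_Q$ with the fewest wild entities. Choose a wild entity in the crowded block and an empty cell in a block that is at most half occupied. Let $e_1,\dots,e_k$ be a simple path between them. Swap along $e_1,\dots,e_{k-1},e_k,e_{k-1},\dots,e_1$ in order. This transposes the two end tokens and restores the rest.
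   - (*Serve*) Otherwise, use the epoch number to select a batch from the list of Lemma 8, and carry it out as in Lemma 7.

The wild entity needed by *Spread* exists by Lemma 4(a). The receiving block exists because at most $n/2$ cells are occupied.

## 4. Analysis of Distributed Traffic Control

Throughout this section, $\mathsf{OneLane}$ runs under Assumption 1, $\mathsf{TwoLane}$ runs under Assumption 2, and crashes are arbitrary.

### 4.1. Safety and Collision Avoidance

We first show that cells which can still interact follow the same plan.

**Lemma 1.** *At the end of a survey, cells in one component have equal views and equal stored variables. A complete view describes exactly the cell's component at the start of the epoch. If no cell crashes during the survey, all views are complete.*

*Proof.* Fix a record. If a flooding round begins with a non-faulty cell that has the record next to a non-faulty cell that lacks it, then a new cell receives it. This happens at most $N-1$ times. Once there is no such pair, none appears later. So after $N$ rounds, non-faulty neighbors hold the same records.

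Cells that are connected now were connected at all earlier times. They have therefore always had equal views, and so they store equal values.

A view contains the cell's own record and only records from its component at the start of the epoch. It is closed under listed neighbors exactly when it contains all of these, which is the case if there is no crash. ∎

The next invariant explains the parking rule.

**Invariant 2.** *Under $\mathsf{OneLane}$, every component holds either at most one entity, or two entities $p,p'$ such that $p'$ is stranded and lies on the target of $p$.*

*Proof.* The claim holds initially. A crash preserves it, because a new component containing both $p$ and $p'$ contains the target of $p$, and $p'$ remains stranded.

In step 1, the only deliverable entity moves through empty cells until it stops or is removed. In step 2, there is initially no deliverable entity, so $Q$ holds at most one entity, which is stranded. Nothing is loaded until that entity is on $\mathit{tid}_c$, and each further load waits for the preceding delivery. Thus the entities on $Q$ have the stated form throughout the epoch. The same follows for every component into which $Q$ breaks. ∎

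**Theorem 1.** *Both protocols obey the movement rules of Section 2, and all of their reachable states are safe.*

*Proof.* The segment from a point of the core to a staging point lies in the interior of the core, except possibly for its first point. So no unintended transfer occurs. Intended transfers go only to cells heard from in the same round, and opposite transfers use different lanes.

It remains to see that no cell holds two entities. For $\mathsf{OneLane}$, this follows from Invariant 2, since $p$ is never placed on its own target. For $\mathsf{TwoLane}$, Lemma 1 shows that non-faulty neighbors agree on every swap. Each swap is therefore performed by both cells or by neither. Loads occur only on empty cells. ∎

### 4.2. Stability of the Spanning Tree Carousel

The following lemma says that the carousel visits every cell, and that a small change to the forest changes it only slightly. Part (b) is due to Dénes [5].

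**Lemma 3.** *(a) If two forests differ by one edge, their permutations differ at exactly two cells. (b) The cycles of $\pi_F$ are the vertex sets of the trees of $F$.*

*Proof.* The permutation $\pi_F$ is a product of transpositions, one per edge. Adding an edge $xy$ inserts a factor, turning $\beta\alpha$ into

$$\beta\,(x\ y)\,\alpha=\beta\alpha\,(\alpha^{-1}x\ \ \alpha^{-1}y).$$

This proves (a). For (b), add the edges one at a time. The cells $\alpha^{-1}x$ and $\alpha^{-1}y$ lie in the trees of $x$ and $y$, which by induction are two different cycles. Multiplying by their transposition merges these cycles. ∎

Ledgers bound the density of entities, and they survive both turns and changes of the forest.

**Lemma 4.**

*(a) Given an $h$-ledger for $\pi$, an arc of $k\ge b_h$ cells of a cycle of $\pi$ holds at most $k/4$ entities that are not wild.*

*(b) If $\pi'$ differs from $\pi$ at $k$ cells, an $(h+1)$-ledger for $\pi$ becomes one for $\pi'$ after at most $kb_h$ more entities are declared wild.*

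*(c) A ledger for $\pi$ remains valid if all tokens are moved by $\pi$, or if entities are removed.*

*Proof.* (a) Class $j$ contributes at most $2q\lceil k/b_j\rceil\le4qk/b_j\le k\varphi(j)/4$. Now sum over $j$.

(b) For every $x$ with $\pi'x\ne\pi x$, declare wild the entities on $\pi'x,\dots,(\pi')^{b_h-1}x$. Consider at most $b_h$ consecutive terms of a $\pi'$-orbit. Up to and including the first such $x$, they agree with the $\pi$-orbit from the same start. The later terms hold only wild entities.

(c) If $Y$ is $b$-thin for $\pi$, so are $\pi(Y)$ and all subsets of $Y$. ∎

### 4.3. Scheduling Entities through Shared Cells

We use the following theorem of Leighton, Maggs and Rao [3], in the form proved in [4, Section 4]. Consider packets with edge-simple directed paths of length at most $L$, where each edge lies on at most $L$ paths. They have a schedule of length $O(L)$ in which $O(1)$ packets cross any edge in one step, and in which a packet that has left its origin waits at most one step before each edge.

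Call a sequence of distinct *machines* a *job*. Represent each machine by an edge, connect the consecutive machines of each job by private edges, and subdivide each time step into $O(1)$ steps. The theorem then takes the following form.

**Lemma 5 ([3, 4]).** *There is an absolute integer constant $q\ge2$ with the following property. Suppose each job has at most $L$ machines and each machine belongs to at most $L$ jobs. Then, within $O(L)$ steps, every job can visit its machines in order, with at most one visit per machine per step, and with consecutive visits of a job between $1$ and $q-1$ steps apart.*

As a first application, we exchange distant tokens without disturbing the ones between them.

**Lemma 6.** *Let disjoint pairs $\{x_a,y_a\}$ of cells of $Q$ be joined by walks in $Q$ of length at most $L$, with each cell on at most $L$ walks. There is a sequence of $O(L)$ phases of swaps whose net effect is to transpose the tokens of each pair and fix all other tokens.*

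*Proof.* On a connected set of $O(1)$ cells, any permutation takes $O(1)$ swaps. So assume $n\ge q+3$.

Partition $Q$ into connected *clusters* of at least $q+3$ and at most $O(1)$ cells. To do this, repeatedly detach from a rooted spanning tree a minimal descendant subtree with at least $q+3$ cells, and join the remainder to an adjacent cluster. Greedily split the pairs into $O(1)$ families, so that no cluster contains ends of two pairs of one family. We treat the families one after another.

For one family, *mark* the tokens on all its cells $x_a$ and $y_a$. Let job $a$ be the sequence of clusters along the walk from $x_a$ to $y_a$, with loops erased. Schedule these jobs in $O(L)$ steps by Lemma 5. When job $a$ advances to a new cluster, transpose the token that started on $x_a$ with an unmarked token of that cluster. Do this within the union of the two clusters, restoring their other tokens.

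An unmarked token is always available. During step $t$, a cluster holds at most $q$ marked tokens whose jobs visited it in steps $t-q+1,\dots,t$. It holds at most two others, which belong to the pair with an end there. Also, each cluster takes part in at most $q$ transpositions in step $t$. These can be split into $O(1)$ groups acting on disjoint clusters, so the step takes $O(1)$ phases.

Let $\alpha$ be the permutation performed so far. For each $a$, the cells $\alpha x_a$ and $\alpha y_a$ lie in one cluster, and different pairs end in different clusters. Transpose these cells in $O(1)$ phases, and then run the earlier swaps backwards. The net effect is

$$\alpha^{-1}\prod_a(\alpha x_a\ \ \alpha y_a)\,\alpha=\prod_a(x_a\ y_a).\qquad∎$$

The next lemma implements *Serve*. Its second property will confine the damage done by a crash.

**Lemma 7.** *Suppose that $n\ge b^2$, that all entities in $Q$ are stranded, and that no block is crowded. Choose $q$ empty cells in each block as **stations**. For every batch there is a plan of $O(C)$ **sweeps**, each of $O(b)$ phases, with the following properties when no cell crashes.*

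*(i) For each path of the batch, one entity of its color is loaded and delivered.*

*(ii) A token that starts a sweep on a non-station cell ends the sweep on that cell. If it is loaded during the sweep, it visits the corresponding target later in the same sweep.*

*In particular, the plan takes $O(Cb)=O(N)$ phases.*

*Proof.* Stations exist because a block $B$ has at least $|B|/4\ge q$ empty cells.

Call the walk along which repeated turns carry a token from the first to the last cell of $B$ the *track* of $B$. It has length $O(b)$ and contains all of $B$. At most $\chi+1$ tokens occupy a given cell during a turn, so each cell lies on at most $\chi+1$ tracks.

*Short paths.* We first serve the paths with at most $b$ cells. Place them greedily into $3C$ groups, so that within each group all path ends are distinct and each cell is on at most $b$ paths. This is possible, because a path is barred from at most $2(C-1)$ groups by its ends and from at most $b\cdot(C-1)/b$ groups by its cells. Split each group into four parts, each having at most $\lceil |B|/4\rceil$ sources in every block $B$.

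Each part takes one sweep. Every block has at least as many empty cells as sources of the part. So we can pair each occupied source with a different empty cell of its block that is not a source of the part. Transpose these pairs along the tracks, and load at the sources, which are now empty. Transpose the two ends of each path, which delivers the new entities. Finally, undo both sets of transpositions in reverse order. Lemma 6 applies to each set with $L=O(b)$, and every token returns to its cell.

*Long paths.* Cut each remaining path into consecutive segments of exactly $b$ cells, ignoring a shorter remainder. We choose one cell from each segment so that no block is chosen more than $2C$ times. Giving weight $1/b$ to every cell of every segment is a fractional solution, as $B$ receives weight at most $|B|C/b\le2C$. Integrality of bipartite flows gives the choice.

The job of a path consists of its source cell, then the blocks of its chosen cells with loops erased, and then its target cell. Cells and blocks count as different machines. A job has at most $C+2$ machines, and a machine belongs to at most $2C$ jobs. Cells of consecutive machines are at distance $O(b)$ in $Q$. Lemma 5 gives a schedule of $O(C)$ steps.

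When a job visits a block, reserve a station there for it until the end of the step of its next visit. At most $q-1$ earlier reservations are still in force, so a station is free. The visit to the source requires no action, and the other visits are carried out as follows.

- At the first block, transpose the reserved station with the source, load, and transpose back.
- At a later block, transpose the old station with the new one.
- At the target, transpose the old station with the target, and transpose back.

Transposing a cell with itself does nothing. An entity that happens to enter its target early is simply delivered early.

In one step, a cell occurs in at most one of these pairs as a station, at most $q-1$ as a source, and at most one as a target. So the step splits into $O(1)$ groups, each consisting of disjoint pairs of one kind. Each group is a sweep.

Join each pair of a group by a shortest path, which has length $O(b)$ and ends at a station. If this path passes through a cell $x$, then the whole block of that station lies within distance $O(b)$ of $x$. Blocks are disjoint and have at least $b$ cells, so by (1) there are $O(b)$ such blocks. Hence $x$ is on $O(b)$ of the paths, and Lemma 6 performs the sweep in $O(b)$ phases.

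These sweeps load only tokens that start on stations, and they return every token that starts elsewhere. This proves (i) and (ii). ∎

Batches approximate the optimal fractional flow, by randomized rounding [13].

**Lemma 8.** *If $n\ge b^2$ and $b\ge16$, there is a finite cyclic list of batches in which each active color $c$ has on average at least $C\,\theta(Q)\,w_c/13$ paths.*

*Proof.* Let $y$ be optimal. Take $X_P$ copies of each path $P$, where the $X_P$ are independent Poisson variables with means $\mu_P=Cy_P/6$.

The number of paths through a cell is Poisson with mean at most $C/6$. It reaches $C$ with probability at most $(e/6)^C\le2^{-C}$. Since $C\ge\sqrt N$ and $N\ge256$, we have $N2^{-C}\le1/2$. So with probability at least $1/2$, every cell is on fewer than $C$ paths.

Let $E$ be the event that the sample is a batch. The Poisson identity $k\Pr[X_P=k]=\mu_P\Pr[X_P=k-1]$ gives

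$$\mathbb E[X_P\mathbf 1_E]=\mu_P\Pr[\text{the sample plus one copy of }P\text{ is a batch}]\ge\mu_P/2 .$$

Replace the sample by the empty batch when $E$ fails. This gives a distribution on finitely many batches in which color $c$ has mean at least $C\theta(Q)w_c/12$. A close enough rational approximation yields the list. ∎

### 4.4. Progress of Entities towards their Targets

Progress now follows without any condition on which cells have crashed.

**Theorem 2.** *Under either protocol, if an entity is deliverable and no cell crashes in the next $2T=O(N)$ rounds, then the entity is delivered within those rounds.*

*Proof.* These rounds contain a whole epoch, in which all views are complete by Lemma 1. Suppose the entity is still present when that epoch starts.

Under $\mathsf{OneLane}$, Invariant 2 shows that it is the only deliverable entity in its component and that no other entity lies before its target. Step 1 delivers it.

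Under $\mathsf{TwoLane}$, the component performs *Drain*. By Lemma 3(b), the entity's token visits every cell of the component in $n$ turns, including its target. ∎

The order $N$ cannot be improved in general, since an entity needs $N-1$ rounds to travel along a row of $N$ cells.

### 4.5. Throughput after Failures

It remains to show that stranded entities do not choke $\mathsf{TwoLane}$. We first bound the level.

**Lemma 9.** *The level never exceeds $g$. If $g=0$, no entity is ever stranded.*

*Proof.* An entity is loaded only if its color was active at the start of the epoch. So between that moment and any time at which it is stranded, a severing crash has occurred.

An increase of the level is caused by a stranded entity whose color is outside $\mathit{lost}$. At the previous increase, if there was one, the colors of all entities then present were put into $\mathit{lost}$. So this entity was loaded in the epoch of that increase or later. Successive increases can therefore be charged to severing crashes in disjoint time intervals. ∎

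The next lemma is the key step. Each level leaves behind one thin class, and the densities of these classes have a bounded sum. Everything else is charged to the crashes, at a cost that does not depend on $N$.

**Lemma 10.** *There is a constant $K$ such that, if $g\ge1$ and a final component $Q^*$ has at least $Kf/\varphi(g)^2$ cells, then the cells of $Q^*$ never select Shuttle.*

*Proof.* Let $Q_e$ be the component containing $Q^*$ at the start of epoch $e$, and let $f_e$ be the number of earlier crashes. We prove the following by induction on $e$, for a constant $A\ge1$.

> $(*)$ At the start of epoch $e$, the entities of $Q_e$ have an $(h+1)$-ledger for $\pi_{Q_e}$ with at most $Af_eb_g^2$ wild entities, in which no entity of class $h$ has a color in $\mathit{lost}$.

Since $b_g\le17q/\varphi(g)$, taking $K=4A(17q)^2$ ensures $|Q_e|\ge4Afb_g^2$. Up to the epoch of the first complete view there are no entities, so $(*)$ holds.

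Assume $(*)$ for epoch $e$. Cells that are cut off from $Q^*$ during the survey never affect it again. We may therefore reason as if all non-faulty cells of $Q_e$ make the same decision as $Q^*$. Until the epoch ends, permutations act on all of $Q_e$, and entities on newly faulty cells stay in the ledger.

We use two auxiliary forests. Let $F^-$ be $F(Q_e)$ without the edges at cells that crash in this epoch. Let $F^+$ be the minimum spanning forest of the surviving cells of $Q_e$. An edge of a minimum spanning tree remains minimal across its cut when other vertices are deleted, so $F^-\subseteq F^+$. Also, $F^+$ has no more edges than $F(Q_e)$. Thus going from $F(Q_e)$ down to $F^-$ and then up to $F^+$ changes $O(1)$ edges per crash. By Lemmas 3(a), 4(b) and 9, all these changes together add $O(b_g)$ wild entities per crash, whenever in the epoch we make them.

We now account for the motion of the entities.

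*Idle epoch.* Nothing moves.

*Drain.* Let $F_t$ be the set of edges actually swapped in turn $t$. Crashes are permanent, so

$$F(Q_e)\supseteq F_1\supseteq F_2\supseteq\dots\supseteq F^-.$$

Before turn $t$, convert the ledger to $\pi_{F_t}$. This cost has already been counted. The turn moves the tokens by $\pi_{F_t}$, which preserves the ledger by Lemma 4(c).

In the remaining cases step 2 is executed. After it, class $h$ is empty: either $h$ has just increased, or every color present was in $\mathit{lost}$. So we have an $h$-ledger. With $n=|Q_e|$, we have $n\ge b_g^2\ge b_h^2$, and by Lemma 4(a) there are at most

$$n/4+Afb_g^2\le n/2$$

entities. Hence *Shuttle* is not selected.

*Spread.* Switch to the ledger chosen by the plan, which has no more wild entities than ours. Without crashes, only one wild entity changes place. Each crash causes at most four swaps to be omitted. As in Lemma 3(a), omitting a swap changes the final positions of only two tokens. So at most eight more entities per crash must be declared wild.

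*Serve.* Let $R=O(b)$ bound the number of phases in a sweep. Let $Z$ be the set of cells of $Q_e$ within distance $R$ of a cell that crashes in this epoch. By (1), $Z$ has $O(b_g^2)$ cells per crash.

A token moves at most one cell per phase. So a token that starts a sweep outside $Z$ meets no faulty cell and follows its planned route. By Lemma 7(ii), every non-station cell outside $Z$ ends each sweep with the content it had before.

Consequently, the old entities that began outside $Z$ are in their original places, and they keep their ledger entries. Declare wild the old entities that began in $Z$ and the new entities that end in $Z$. These number at most $2|Z|$. All other remaining entities are new and lie on stations, and we put them in class $h$. Any $b$ consecutive cells of $\pi_{Q_e}$ meet at most two blocks, so this class is $b_h$-thin. Its colors were active in $Q_e$, so they are not in $\mathit{lost}$.

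In every case, finish by converting the ledger to $\pi_{F^+}$ and restricting it to the cycle $Q_{e+1}$. Each crash has added $O(b_g^2)$ wild entities, with a constant independent of $A$ and $K$. Taking $A$ at least that constant proves $(*)$ for epoch $e+1$. ∎

**Theorem 3.** *Let $Q$ be a final component with $n$ cells and at least one active color.*

*(a) $\mathsf{OneLane}$ has $\eta(Q)=\Omega(1/n)$.*

*(b) $\mathsf{TwoLane}$ has $\eta(Q)=\Omega(1/n)$, unless every cell of $Q$ is left holding a stranded entity.*

*(c) $\mathsf{TwoLane}$ has $\eta(Q)=\Omega(\varphi(g))$ if $g=0$ or $n\ge Kf/\varphi(g)^2$.*

*Proof.* Every full epoch after the last crash ends without deliverable entities, and the set of stranded entities no longer changes.

(a) Eventually every epoch delivers $\lfloor N/d_c\rfloor\ge N/(2d_c)$ entities of its scheduled color $c$. Put $S=\sum_cw_cd_c$, summing over the active colors. Color $c$ is scheduled in a fraction $w_cd_c/S$ of the epochs, so $\lambda_c\ge w_cN/(2TS)$. Adding the constraints of all cells in the definition of $\theta(Q)$ gives $\theta(Q)S\le n$. Hence $\eta(Q)\ge N/(2Tn)=\Omega(1/n)$.

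(b) Eventually the level is constant, and so are the blocks and the outcome of the test for *Shuttle*. If *Shuttle* is selected and some cell is empty, the calculation in (a) applies.

Otherwise, each *Spread* takes an entity out of a crowded block. It creates no new crowded block, since $|B|/2+1\le3|B|/4$. So eventually no block is crowded. *Serve* restores the stranded entities to their places, so it is selected forever after. By Lemmas 7 and 8,

$$\eta(Q)\ge\frac{C}{13T}=\Omega(1/b_h).\tag{2}$$

This implies (b), because $b_h\le n$.

(c) If $g\ge1$, Lemma 10 excludes *Shuttle*. Then (2) applies, and $b_h\le b_g=O(1/\varphi(g))$ by Lemma 9.

If $g=0$, then $h=0$ and nothing is stranded. Either $n\ge b_0^2$ and (2) applies, or $n<b_0^2=O(1)$ and (b) gives $\eta(Q)=\Omega(1)$. ∎

### Summary of Results

Under their respective geometric assumptions, both protocols are safe and recover from any crashes in $O(N)$ rounds. $\mathsf{OneLane}$ keeps serving every active color. $\mathsf{TwoLane}$ is optimal up to a constant factor when no crash is severing, and on large components its guarantee then decays like $\varphi(g)$.

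## 5. Limits on Throughput

The bounds in this section apply to safe deterministic protocols in the model of Section 2. Such a protocol may be centralized and may put many entities on a cell.

We use a row of $N$ equal squares, numbered from the left, with $m\le N/6$ colors. Color $k\in\{0,\dots,m-1\}$ has source $k+1$, target $N-2k$ and weight $2^{-k}$. We consider only executions in which the cells $N-1,N-3,\dots$ crash in this order, so no source or target ever crashes. After $k$ crashes, all of them severing, the sources lie in the component $Q^k=\{1,\dots,N-2k\}$.

The first lemma is an instance of Little's law [14].

**Lemma 11.** *Suppose an execution has exactly $k<m$ crashes and $\eta(Q^k)\ge\eta$. Then in infinitely many rounds at least $\eta N/5$ entities of color $k$ are present.*

*Proof.* We may assume $\eta>0$. The active colors are $k,\dots,m-1$, and their weights sum to less than $2w_k$. So $\theta(Q^k)w_k\ge1/2$, and $\lambda_k\ge\eta/2$.

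Each delivered entity of color $k$ was present for at least $N-3k-1\ge N/2$ rounds. The time average of the number present therefore has lower limit at least $\eta N/4$. ∎

An adversary can strand these entities one color after another.

**Theorem 4.** *Suppose that, for each $k<m$, a protocol guarantees $\eta(Q^k)\ge\eta_k$ in all the above executions with exactly $k$ crashes. Then $\sum_{k<m}\eta_k\le5\kappa$.*

*Proof.* We build one execution. Suppose $k$ crashes have occurred. If no further crash occurred, Lemma 11 would give a later round with at least $\eta_kN/5$ entities of color $k$ present. Run until that round, and then crash cell $N-2k-1$. These entities can never reach their target, so they remain in the system.

After $m$ such stages, at least $(N/5)\sum_k\eta_k$ entities are present. A safe state has at most $\kappa N$. ∎

Together with Theorem 3, this characterizes the attainable rates of decay.

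**Corollary 12.** *Let $\varphi$ be positive and nonincreasing. The following are equivalent.*

*(i) Some safe deterministic protocol for partitions satisfying Assumption 2 has efficiency $\Omega(\varphi(g))$ on every final component that has an active color and whose size exceeds a threshold depending only on $f$, $\varphi$, $D/l$ and $D/v$.*

*(ii) $\sum_k\varphi(k)<\infty$.*

*Proof.* If (ii) holds, rescale $\varphi$ and apply Theorems 1 and 3(c).

Conversely, fix a size of square satisfying Assumption 2, and let $\gamma>0$ be the constant hidden in (i). Given $m$, choose $N$ so large that $Q^k$ exceeds the threshold for $f=k$, for every $k<m$. Theorem 4 gives $\sum_{k<m}\varphi(k)\le5\kappa/\gamma$, and this bound does not depend on $m$. ∎

Finally, we show that letting entities pass each other is essential. Call a protocol *single-file* if entities of different colors never share a cell and never cross the same side in opposite directions in one round. The protocol of [1] is of this kind [1, Invariant 3 and Lemma 5], and so is $\mathsf{OneLane}$. On squares whose cores have diameter less than $\delta$, every safe protocol is single-file.

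**Theorem 5.** *Take $m=2$. Suppose a single-file protocol guarantees that, whenever cell $N-1$ crashes, some entity of color $1$ is afterwards loaded and delivered. Then its efficiency in the execution without crashes is at most $15\kappa/N$.*

*Proof.* By Lemma 11, it suffices to show that there are never more than $3\kappa$ entities of color $0$. Suppose there are, and crash cell $N-1$ at that moment.

Let $p$ be any entity of color $1$ loaded later, on cell $2$. At that time, cells $1$ and $N-1$ together hold at most $2\kappa$ entities of color $0$, and cells $2$ and $N$ hold none. So more than $\kappa$ of them lie on cells $3,\dots,N-2$.

Because the protocol is single-file, these entities stay strictly to the right of $p$. Before $p$ is delivered it must occupy cell $N-3$, and then all of them would lie on cell $N-2$. This contradicts safety. ∎

Thus the order $1/n$ in Theorem 3(a) is the best possible under Assumption 1 alone.

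## 6. Related Work

Cellular flows were introduced for a single color on square grids by Johnson, Mitra and Manamcheri [2]. The closest work to ours is the multi-color extension [1], from which we take the model and the problem. Its conclusion suggests clearing shared routes by moving some colors aside, and the parking rule can be seen as one way of doing so. We know of no later work that removes its restriction on failures.

Routing by swaps along matchings goes back to Alon, Chung and Graham [6]. In on-chip networks, Parasar et al. resolve deadlocks by swapping adjacent packets [7] and by periodically moving all packets around a fixed cycle [8]. Our swap and *Drain* apply these ideas to physical entities. Stabilizing message forwarding on trees, with a constant number of buffers per link, is studied in [9]. The survey uses standard flooding [15], and Section 4.3 rests on [3, 4] and [13]. We claim no novelty for these tools. What is new is the treatment of undeliverable objects that cannot be discarded: the parking invariant, the ledger argument and the summability threshold.

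In multi-agent path finding, priority inheritance guarantees that agents reach their goals on graphs without bridges [10]. Di Nezza et al. [11] characterize solvability of a one-shot variant on arbitrary connected graphs. Agarwal [12] gives the exact number of empty vertices needed for lifelong reachability, together with a planner attaining it. These results concern a fixed graph on which all goals are connected to their agents. In our setting an adversary deletes vertices and goals during the execution, so free space must be secured by the protocol and cannot be assumed.

## 7. Discussion

**Small Components.** We do not obtain a single protocol with the guarantees of both. Under $\mathsf{TwoLane}$, a component with fewer than $Kf/\varphi(g)^2$ cells may end up completely filled with stranded entities, and it then admits no new traffic. Theorems 1 and 2 still hold there. We do not know the best size threshold in Theorem 3(c).

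**Cell Size.** Our protocols keep at most one entity on a cell. The lower bounds allow full cells, so this loses only a constant factor for fixed $D/l$ and $D/v$. That factor grows with the cell size, and we have not determined the best dependence on it.

**Communication and Stabilization.** Cells flood their whole component, and we make no claim about efficient local computation. Recovery is from crashes, in the sense that service resumes once they stop. We do not treat corrupted memory, unsynchronized rounds, or repair of faulty cells.

## 8. Conclusion

When loading is scheduled by the protocol and cells can position a lone entity for each crossing, progress in multi-path cellular flows needs no assumption on which cells crash. The real cost of crashes lies in the entities they strand. With one lane, tolerating them costs a factor of order $N$ in throughput in the worst case. With two lanes and large surviving components, the attainable nonincreasing guarantees are exactly the summable ones. It remains open to extend this characterization to small components and to make it sharp in the cell size.
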